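# Simultaneous Congestion and One-Bit Rate Control for Maximizing Total User Utility

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The rate control algorithm of Kar, Sarkar and Tassiulas tells each user how many links on its path are congested. Its authors rejected the one-bit version, which reports only whether some link is congested, because of a symmetric counterexample. We ask whether distinct links really keep becoming congested at the same step, since only then does the count say more than the bit. We assume synchronous updates, smooth strictly concave utilities with infinite slope at zero, and rate bounds that do not bind. For explicit, sufficiently small step-sizes, we show that simultaneous congestion occurs only finitely often from almost every feasible start away from the bounds, and that the one-bit algorithm then converges to the optimum. For analytic utilities we identify the obstruction to convergence from every start: two partially overlapping links with the same mix of utilities and the same capacity per session. One fixed step-size sequence makes the one-bit algorithm converge from every start on every network without such a pair. If there is such a pair, no deterministic anonymous rule using this bit solves all the subnetworks.**

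## I. INTRODUCTION

A session that crosses two bottlenecks consumes two scarce resources, and a rate control algorithm that maximizes total utility must charge it for both. Kar, Sarkar and Tassiulas [1] do this by counting. Each link compares its load with its capacity. A session whose path is clear raises its rate in proportion to its marginal utility. Any other session lowers its rate in proportion to the number of congested links on its path.

Section VI-B of [1] considers replacing the count by the OR of the link indicators. It gives an example with two links and three identical sessions in which the resulting algorithm converges to the wrong rates. The authors judge it unlikely that a simple modification has deterministic guarantees with a shorter feedback field, and leave open whether any approach does.

In that example the two links always become congested together. We ask whether this is typical: *does the congestion count keep exceeding one?* The answer is not evident. All bottleneck links approach their capacities, and the sessions they share couple their oscillations, so they might lock in phase. Indeed, for some step-sizes allowed in [1], the example fails on an open set of initial rates (Section V).

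We show that with suitable step-sizes, harmful locking requires an exact symmetry. Our results concern synchronous updates, smooth strictly concave utilities with infinite slope at zero, and non-binding rate bounds.

- For an explicit class of step-sizes, started late enough, and almost every feasible start away from the bounds, eventually at most one link is congested at a time. The one-bit algorithm then converges to the optimum (Theorem 1). This includes the network of the counterexample.
- For analytic utilities, one fixed step-size sequence gives convergence from *every* start on every network without *crossing twins* (Theorem 2). These are two partially overlapping links with the same mix of utilities and the same capacity per session. The sequence is obtained by a probabilistic argument.
- If crossing twins are present, no deterministic anonymous rule using the same bit solves all the subnetworks (Theorem 3).

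The algorithm in these results is exactly the one rejected in [1]. Links keep no state, sessions remember only their rates, and neither has identifiers or private randomness. Only the common step-sizes are chosen with care.

Section II states the problem and Section III the algorithm. Section IV presents the convergence results, and Section V discusses them. Section VI reviews related work, and Section VII concludes. The proofs of Theorems 1–3 are in the Appendix.

## II. PROBLEM STATEMENT

A *network* consists of finite sets $L$ of links and $S$ of sessions, a capacity $c_l>0$ for each link, and a utility $U_s$ for each session. Link $l$ carries a nonempty set $S_l$ of sessions, and every session uses some link. We assume that distinct links carry distinct sets, since of two links with the same sessions only the smaller matters.

Let $a_l$ be the indicator vector of $S_l$, and let $y_l(x)=(a_l,x)$ be the load of $l$ at the rate vector $x$. The link is *congested* if $y_l(x)>c_l$. Given rate bounds $0<b<B$, the problem is

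$$\mathbf P:\quad \max\sum_{s\in S}U_s(x_s)\quad\text{subject to}\quad y_l(x)\le c_l\ \ \forall l\in L,\quad x\in[b,B]^S. \tag{1}$$

We write $v_s=U_s'$ for the marginal utilities and $v(x)=(v_s(x_s))_{s\in S}$. A *subnetwork* consists of a nonempty subset of the links, together with all sessions that use any of them.

## III. THE ALGORITHM WITH A TRUNCATED COUNT

Fix a cap $K\in\{1,2,\dots,\infty\}$. The feedback to session $s$ is

$$J_s(x)=\min\big(K,\ \#\{l: s\in S_l,\ y_l(x)>c_l\}\big).$$

From a start $x^{(n_0)}\in[b,B]^S$, where $n_0\ge3$, the rates evolve by

$$x_s^{(n+1)}=\begin{cases}\big[x_s^{(n)}+\alpha_nv_s(x_s^{(n)})\big]&\text{if }J_s(x^{(n)})=0,\\[2pt] \big[x_s^{(n)}-\beta_nJ_s(x^{(n)})\big]&\text{otherwise,}\end{cases} \tag{2}$$

where $[\,\cdot\,]$ is the projection on $[b,B]$. The algorithm of [1] is the case $K=\infty$. We call the case $K=1$ the *one-bit algorithm*.

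The step-sizes are positive and common to all sessions. We always require

$$\alpha_{n+1}\le\alpha_n\le2\alpha_{n+1},\qquad\sum_n\alpha_n=\infty,\qquad\beta_n\to0,\qquad\alpha_n/\beta_n\to0. \tag{3}$$

These conditions imply those imposed in [1].

## IV. CONVERGENCE ANALYSIS

### A. Assumptions

*Assumption 1: (Utilities)* Each $U_s$ is twice continuously differentiable on $(0,\infty)$, with $v_s>0$, $v_s'<0$ and $v_s(0+)=\infty$.

*Assumption 2: (Loose bounds)* $B>\max_lc_l$, and $b$ is below a positive threshold that depends only on the network and, in Theorem 1, on $\delta$.

Both assumptions hold throughout, so $\mathbf P$ has a unique solution $x^*$. Theorem 2 also requires the utilities to be real-analytic on $(0,\infty)$. This covers $w_s\ln x$ and $w_sx^{1-\theta_s}/(1-\theta_s)$, with arbitrary weights $w_s>0$ and exponents $0<\theta_s\ne1$.

### B. Convergence from almost every start

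Consider step-sizes that satisfy, in addition to (3),

$$0\le\beta_n-\beta_{n+1}=o(\alpha_n),\qquad n\alpha_n/\beta_n\to0. \tag{4}$$

An example is $\alpha_n=1/(n\ln n)$ and $\beta_n=1/\sqrt{\ln n}$.

*Theorem 1:* Let (3) and (4) hold, let $\delta>0$, and let $n_0$ be sufficiently large. Then for every cap $K$ and Lebesgue-almost every feasible start with all rates at least $\delta$, only finitely many steps have two or more congested links, and $x^{(n)}\to x^*$.

In particular, on these trajectories the counter in the original algorithm eventually takes only the values 0 and 1.

### C. Convergence from every start

*Definition 1:* Links $l$ and $l'$ *cross* if $S_l\cap S_{l'}$, $S_l\setminus S_{l'}$ and $S_{l'}\setminus S_l$ are all nonempty. They are *twins* if

$$c_l/|S_l|=c_{l'}/|S_{l'}|$$

and every marginal utility function is held by the same fraction of the sessions in $S_l$ as in $S_{l'}$.

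For the next result we take

$$\alpha_n=\frac1n,\qquad\beta_n=\frac{\xi_n}{\ln^2n},\qquad\xi_n\in[1,2]. \tag{5}$$

We give $[1,2]^{\mathbb N}$ the product of the uniform probability measures.

*Theorem 2:* There is a set $\Xi\subset[1,2]^{\mathbb N}$ of measure one with the following property. For every $\xi\in\Xi$, and every network with analytic utilities and no crossing twins, the one-bit algorithm with step-sizes (5) converges to $x^*$ from every start and every $n_0$.

The set $\Xi$ does not depend on the network or on the start. Once an element of it is fixed, the guarantee is deterministic.

There are no twins if the sessions have pairwise different marginal utilities. For arbitrary routes and utilities, there are none if the capacity vector avoids the finitely many hyperplanes $c_l/|S_l|=c_{l'}/|S_{l'}|$. Thus the counterexample of [1] disappears when one capacity is changed by any amount.

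### D. Necessity of the condition

An *anonymous scheme* is a deterministic rule that gives the rate of a session at step $n$ as a function of $n$, of its marginal utility function, and of all the bits it received before step $n$. The bits are those of the case $K=1$. The rule is otherwise arbitrary. It *solves* a network if the rates converge to the optimum when all sessions follow it.

*Theorem 3:* If $l$ and $l'$ are crossing twins, no anonymous scheme solves both of the subnetworks $\{l\}$ and $\{l,l'\}$.

*Corollary 1:* Fix $\xi\in\Xi$. For a network with analytic utilities, the following are equivalent.

(a) The network has no crossing twins.

(b) The one-bit algorithm with step-sizes (5) converges to the optimum from every start on every subnetwork.

(c) Some anonymous scheme solves all the subnetworks.

Theorem 2 gives (a)⇒(b), starting all sessions at rate $b$ gives (b)⇒(c), and Theorem 3 gives (c)⇒(a). In this sense, neither memory nor a more elaborate rule lets anonymous sessions solve more networks than (2) does.

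## V. DISCUSSION

### A. Why links do not lock

The two convergence theorems rest on different mechanisms. In Theorem 1, the states with two congested links occupy a volume $O(\alpha_n^2)$. Under (4), congestion is so infrequent that the dynamics cannot concentrate the starts into so small a set.

In Theorem 2, two links that are congested together lower all their sessions by the same amount. To be congested together again, they must refill in almost the same time. We show that only twins can do so for every sequence of back-off sizes. We then show that a typical $\xi$ is too irregular for any trajectory of any other pair to do so often.

### B. The role of the step-sizes

Conditions (3) alone do not suffice in Theorem 1. Take the example of [1], with $S_1=\{1,3\}$, $S_2=\{2,3\}$, unit capacities and utilities $\ln x$. Its optimum is $(2/3,2/3,1/3)$.

*Proposition 1:* Let $\alpha_n=n^{-1/2}$ and let $n_0$ be large. There are $\beta_n\in[n^{-1/4},2n^{-1/4}]$ for which the one-bit algorithm converges to $(1/2,1/2,1/2)$ from a nonempty open set of feasible starts.

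*Proof:* From a symmetric start the three rates have a common value $z_n$. It rises by $\alpha_n/z_n$ if $z_n\le1/2$, and otherwise falls by $\beta_n$. Choose $z_{n_0}$ near $1/2$ so that the first step is an increase with $z_{n_0}+z_{n_0+1}=1$.

At each congestion step $j$, choose $\beta_j$ so that the following ascent has $z_m+z_{m+1}=1$ for some $m$. To see that this is possible, try $\beta_j=2j^{-1/4}$, and let $m$ be the last index of the ascent with $z_m+z_{m+1}\le1$. Lowering $\beta_j$ to $j^{-1/4}$ raises both terms of the uninterrupted ascent by $(1-o(1))j^{-1/4}$, which is much larger than $\alpha_j$. The intermediate value theorem then applies.

With these choices, $z_n\to1/2$ and $|z_n-1/2|\ge\alpha_n$ for all $n$. Now perturb the start. As long as the bits are unchanged, the deviation in each coordinate is multiplied by a factor in $[0,1-\alpha_n]$ at each increase, and is unchanged at each decrease. No two decreases are consecutive, so the deviation decays faster than any power of $n$. A small enough deviation therefore stays below $\alpha_n$, and the bits never change. □

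## VI. RELATED WORK

The closest work is [1], which proves convergence for $K=\infty$ by adapting Poljak's method [2]. That result allows more general utilities and binding rate bounds. Our Lemma 2 is a variant of its argument. Theorem 3 extends the symmetry argument of [1], which is of a kind familiar from anonymous networks [3].

Binary feedback goes back to [4]. In the price-based framework of [5], prices can be conveyed by random marking [6], or by deterministic marking that uses other header fields [7]. These methods encode a number in a stream of marks. Here a link reports only whether it is overloaded.

Wirth et al. [8] obtain almost sure convergence of long-run average rates from a one-bit signal, for one resource and with randomized users. The derandomized multi-resource version [9] uses one bit *per resource*, and its convergence is shown empirically. The sign-based method of [10] treats a single equality constraint and needs communication between the agents. We know of no earlier guarantee of exact convergence on general topologies for deterministic anonymous sessions that receive one end-to-end overload bit.

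The fluid analysis of [11] assumes that negative feedback is rare, so that the signals of different links add. Our results give conditions under which a deterministic algorithm produces the needed separation of congestion events by itself. The picture of rates rebounding from the faces of the capacity region is due to Baccelli and Hong [12].

Our proofs use Lie derivatives as in nonlinear observability [13] and its ensemble version [14]. They also use the entropy bound for analytic functions [15] and a standard sublevel set estimate [16].

## VII. CONCLUSIONS AND FUTURE WORK

Under our assumptions and with suitable step-sizes, the count of congested links can be replaced by one bit. This holds from almost every start on every network. For analytic utilities it holds from every start when there are no crossing twins.

The results are asymptotic, and the step-sizes are not designed for speed. We have not exhibited an explicit element of $\Xi$. Binding rate bounds, feedback delays and asynchronous updates remain to be studied.

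## APPENDIX

Let $a=\min_sv_s(B)$, $A=\max_sv_s(b)$ and $C_0=2|S|A$. A *congestion step* is a step at which some link is congested. The *duration* of a set of steps is the sum of their $\alpha_n$. Lemmas 1 and 2 hold for every cap $K$ and all step-sizes satisfying (3).

### A. Two lemmas on trajectories

*Lemma 1:* For every $\delta>0$ there is $\epsilon\in(0,\delta)$, depending only on $\delta$ and the network, such that the following holds when $b\le\epsilon/2$. On every trajectory, from some step on, the projection in (2) has no effect,

$$x_s^{(n)}\ge\epsilon\quad\forall s,\qquad y_l(x^{(n)})\le c_l+C_0\alpha_n\quad\forall l, \tag{6}$$

and any two steps $j<j'$ at which the same link is congested satisfy

$$\sum_{j<i<j'}\alpha_i\ge\beta_j/C_0. \tag{7}$$

If $n_0$ is large enough, all this holds from step $n_0$ on, for all feasible starts with all rates at least $\delta$.

*Proof:* We will take $\epsilon\le\min_lc_l/|S|$. All steps considered below are late.

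*Loads.* A congested link has a session with rate above $2b$, and none of its sessions increases. Its load therefore falls by at least $\beta_n$. Since $\sum\beta_n=\infty$, each link is uncongested at arbitrarily late steps.

One step raises a load by at most $C_0\alpha_n/2\le C_0\alpha_{n+1}$. An overload of at most $C_0\alpha_n\le\beta_n/2$ is removed in one step, leaving a slack of at least $\beta_n/2$. This proves the load bound in (6), and also (7). As $B>\max_lc_l$, the upper projection has no effect.

*Rates.* Let $z\ge0$ satisfy all capacity constraints and have a zero coordinate. Put $I=\{s:z_s=0\}$, $T=\{l:y_l(z)=c_l\}$, $\kappa=|S||L|+2$, and

$$\Lambda(x)=\sum_{s\in I}x_s+\kappa\sum_{l\in T}\Big(c_l-\sum_{s\in S_l\setminus I}x_s\Big).$$

Then $\Lambda(z)=0$, and $\Lambda(x^{(n)})\ge-o(1)$ by the load bound.

Choose an open $\ell^1$-ball $N_z$ about $z$, of radius $r_z<\delta$, at whose positive points:

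- links outside $T$ are uncongested;
- $x_s\ge z_s/2$ for $s\notin I$;
- $\sum_{s\in I}v_s(x_s)\ge2\kappa|L|\sum_{s\notin I}v_s(x_s)$.

The last condition can be met because $v_s(0+)=\infty$. Choose a concentric open ball $N_z'$, of radius at most $r_z/2$, on which $\Lambda<r_z/(4\kappa)$.

Finitely many balls $N_z'$ cover the compact set of all such $z$. Choose $\epsilon$ so small that they cover every $x\ge0$ with $\min_sx_s\le\epsilon$ and $y_l(x)\le c_l+\epsilon$ for all $l$. Also make $\epsilon$ at most half of each positive coordinate of their centers. These choices do not involve $b$.

Consider a step $\Delta x$ from a point of one of the corresponding balls $N_z$. We claim that

$$\Delta\Lambda\ge\|\Delta x\|_1/\kappa. \tag{8}$$

If no link is congested, then $\Delta\Lambda\ge\frac12\alpha_n\sum_Iv_s$ and $\|\Delta x\|_1\le\frac32\alpha_n\sum_Iv_s$, which gives (8). Otherwise some $l\in T$ is congested. It has a session outside $I$, whose rate is at least $2b$ and so falls by at least $\beta_n$. Hence

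$$\Delta\Lambda\ge(\kappa-|S||L|)\beta_n-O(\alpha_n)\ge\beta_n,$$

while $\|\Delta x\|_1\le|S||L|\beta_n$. This gives (8) again.

The trajectory has infinite length, so by (8) it cannot stay in $N_z$ forever. Suppose it passes from outside $N_z$ into $N_z'$. After its last entry into $N_z$ it travels at least $r_z/2-o(1)$, so it arrives with $\Lambda\ge r_z/(2\kappa)-o(1)$. This contradicts the choice of $N_z'$.

The trajectory therefore eventually avoids all the chosen balls $N'_z$. This gives $x_s^{(n)}\ge\epsilon$, and then the lower projection has no effect. A feasible start with all rates at least $\delta$ has no congested link and lies outside every $N_z$, which proves the last assertion. □

Call a congestion step *regular* if its feedback vector $J$ is the sum of the $a_l$ over some set of congested links, and *irregular* otherwise. A *period* is an interval of steps with duration in $[1,2]$.

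*Lemma 2:* Suppose the sum of $\beta_n$ over the irregular steps of a period tends to zero as the start of the period tends to infinity. Then $x^{(n)}\to x^*$.

*Proof:* Let $D_n=\|x^{(n)}-x^*\|_2^2$, and let $\mu>0$ be the minimum of the $|v_s'|$ on $[b,B]$.

If no link is congested, then $x=x^{(n)}$ is feasible, so $(v(x^*),x-x^*)\le0$. Hence $(v(x),x-x^*)\le-\mu D_n$, and

$$D_{n+1}\le D_n-2\mu\alpha_nD_n+O(\alpha_n^2).$$

At a regular step, $(J,x-x^*)\ge0$, because $y_l(x)>c_l\ge y_l(x^*)$ for each congested link. So $D_{n+1}\le D_n+O(\alpha_n+\beta_n^2)$. At an irregular step, $D_{n+1}\le D_n+O(\beta_n)$.

By (7), the sum of $\beta_n$ over all congestion steps of a period $[p,q)$ is $O(1)$. These steps therefore have duration $o(1)$, and all the error terms above sum to $o(1)$ over the period. It follows that

$$D_q-o(1)\le D_n\le D_p+o(1)\qquad(p\le n\le q).$$

Summing the three inequalities now gives $D_q\le D_p-2\mu D_q+o(1)$. Applying this to consecutive periods shows that $D_n\to0$. □

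### B. Proof of Theorem 1

Take $n_0$ so large that Lemma 1 holds from $n_0$ on for all the starts considered. We show that the map from the start to $x^{(n)}$ concentrates volume by a factor of at most $n^{o(1)}$.

*Contraction.* Fix the feedback vectors at steps $n_0,\dots,n-1$. In each coordinate, step $i$ is then either a translation or the map $x\mapsto x+\alpha_iv_s(x)$. For large $n_0$, the latter is increasing on $[\epsilon,B]$, with derivative $1-O(\alpha_i)$. The composite map is thus injective. Its Jacobian is at least $\exp(-O(\sum_{i<n}\alpha_i))=n^{-o(1)}$, since $\alpha_i=o(1/i)$ by (4).

*Multiplicity.* By (7) and the monotonicity of $\beta_i$, the number of congestion steps before $n$ is at most

$$|L|\Big(1+C_0\sum_{i<n}\alpha_i/\beta_i\Big)=o(\ln n). \tag{9}$$

Suppose $x^{(m)}$ is given. Put $w^{(m)}=x^{(m)}$. Going backward, let $w^{(i)}$ be the unique point of $[\epsilon,B]^S$ with $w^{(i)}+\alpha_iv(w^{(i)})=w^{(i+1)}$, for as long as one exists. If no congestion step precedes $m$, this recovers the trajectory.

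Otherwise, let $j<m$ be the last congestion step, let $J$ be its feedback vector, and let $l$ be a link congested at that step. Then $x^{(j+1)}=w^{(j+1)}$, and $(j,J)$ determines $x^{(j)}$. All sessions of $l$ decrease at step $j$, so (6) gives

$$q_j:=y_l(w^{(j+1)})+\beta_j(a_l,J)\in(c_l,\ c_l+C_0\alpha_j]. \tag{10}$$

For fixed $(l,J)$, regard $q_j$ as a function of $j$. By (4), for large $n_0$,

$$q_{j+1}-q_j\ge a\alpha_{j+1}-|S||L|(\beta_j-\beta_{j+1})\ge a\alpha_{j+1}/2.$$

If $j<j'$ both satisfy (10), then $(j'-j)a\alpha_{j'}/2\le C_0\alpha_{j'}$, so $j'-j\le2C_0/a$. Thus $x^{(m)}$ leaves only a bounded number of possibilities for $(j,x^{(j)})$. Repeating this from $m=n$ and using (9), we find that at most $n^{o(1)}$ starts lead to any given $x^{(n)}$.

*Conclusion.* For $l\ne l'$, the vectors $a_l$ and $a_{l'}$ are linearly independent. The points of $[\epsilon,B]^S$ that satisfy (6) and have two congested links therefore occupy a volume $O(\alpha_n^2)$.

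Partition the starts according to their feedback vectors, and change variables on each part. The two bounds above show that the starts with two congested links at step $n$ have volume at most $n^{o(1)}\alpha_n^2\le n^{-2+o(1)}$. This is summable, so the first assertion follows from the Borel–Cantelli lemma. A step with exactly one congested link is regular, and Lemma 2 gives the second. □

### C. Only twins can refill in equal times

In Sections C and D the utilities are analytic and $K=1$. Let $\phi_t$ be the local flow of $\dot x=v(x)$ in the open positive orthant. Let $H_m$ be the part of the hyperplane $y_m=c_m$ in that orthant.

Loads increase strictly along the flow. So the orbit of a point $x$ near $H_m$ meets $H_m$ at a unique time $\tau_m(x)$, possibly negative, and at a point $\pi_m(x)$. Both depend analytically on $x$.

Fix links $l\neq l'$, write $\mathbf 1$ for the all-ones vector, and define

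$$g(x)=\frac{y_l(x)-c_l}{|S_l|}-\frac{y_{l'}(x)-c_{l'}}{|S_{l'}|},\qquad\Phi_u(x)=\pi_l(x-u\mathbf 1),$$

$$G_k(x;u_1,\dots,u_k)=g\big(\Phi_{u_k}\circ\dots\circ\Phi_{u_1}(x)\big),\qquad x\in H_l.$$

Thus $G_k$ measures how far $l'$ is from capacity when $l$ refills after $k$ common back-offs. Note that $G_k(x;u)=G_{k+1}(x;u,0)$.

*Lemma 3:* If $l$ and $l'$ are not twins, then for every $x\in H_l$ there is a $k$ such that $G_k(x;\cdot)$ does not vanish identically near $0$.

*Proof:* Let $Z$ be the set of $x\in H_l$ at which every $G_k(x;\cdot)$ vanishes identically near $0$. We assume $Z\ne\emptyset$ and show that the links are twins.

*Step 1: Invariance.* Let $x\in Z$, and let $\Phi_u(x)$ be defined for $|u|\le u_0$. For every $k$, the function $G_{k+1}(x;\cdot)$ is analytic near the segment $[-u_0,u_0]\times\{0\}$, so it vanishes near the whole segment. Hence $\Phi_u(x)\in Z$ for $|u|\le u_0$.

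*Step 2: Lie derivatives.* Let $V=\sum_sv_s\partial_s$ and $E=\sum_s\partial_s$. We claim that $Wg=0$ on $Z$ for every word $W$ in these two operators. This holds for the empty word. Assume it for all words of length less than $k$, and fix $x\in Z$.

Let $\lambda=|S_l|^{-1}\sum_{s\in S_l}v_s(x_s)$. Then $\tau=\tau_l(x-u\mathbf 1)=u/\lambda+O(u^2)$, and every analytic $f$ satisfies

$$f(\Phi_u(x))=\sum_{i,j\ge0}\frac{(-u)^i\tau^j}{i!\,j!}(E^iV^jf)(x). \tag{11}$$

For a word $W$ of length $k$ with $j$ letters $V$, put $\langle W\rangle=\lambda^{-j}(Wg)(x)$.

Let $1\le r\le k$, and apply (11) to $f=Wg$, where $W$ has length $k-r$. The left side vanishes for small $u$, by Step 1 and the induction hypothesis. The terms with $i+j<r$ vanish as well. The coefficient of $u^r$ therefore gives

$$\sum_{i=0}^r(-1)^i\binom ri\langle E^iV^{r-i}W\rangle=0. \tag{12}$$

We deduce, by induction on $r$, that the value $\langle\cdot\rangle$ of a word of length $k$ does not depend on its first $r$ letters. Suppose it does not depend on the first $r-1$. Then all the brackets with $i<r$ in (12) are equal, since their $r$th letter is $V$. The coefficients in (12) sum to zero, so these brackets also equal $\langle E^rW\rangle$. This completes the induction on $r$.

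Every word of length $k$ thus has the value $\langle E^k\rangle$. This value is zero because $Eg\equiv0$, and the claim follows.

*Step 3: Demand functions.* Let $Z'\supset Z$ be the set of positive $x$ at which all the functions $Wg$ vanish. It is closed in the open orthant. It is also invariant under the flows of $E$ and of $V-pE$, for every constant $p$. Indeed, along an orbit from a point of $Z'$, each $Wg$ is an analytic function of time whose derivatives all vanish at time zero.

For $p>\max_sv_s(\infty)$, let $d_s(p)=v_s^{-1}(p)$. The flow $\psi_t$ of $V-pE$ takes every positive point to $d(p)$ as $t\to\infty$. Hence $d(p)\in Z'$, and

$$g\big(\psi_t(d(p)+u\mathbf 1)\big)=0$$

for all small $u$ and all $t\ge0$. Put $\gamma=a_l/|S_l|-a_{l'}/|S_{l'}|$. Differentiating at $u=0$ gives

$$\sum_s\gamma_s\,e^{t/d_s'(p)}=0\qquad\forall t\ge0. \tag{13}$$

Sessions with different functions $v_s$ have different functions $d_s'$. This is because $d_s(\infty)=0$, and an analytic $v_s$ is determined by its values near zero. By analyticity, we can choose $p$ at which different functions $d_s'$ take different values.

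Distinct exponentials are linearly independent, so (13) shows that $\gamma_s$ sums to zero over the sessions with any given marginal utility. The two links therefore have the same mix. It follows that $(\gamma,d(p))=0$, and $g(d(p))=0$ now gives $c_l/|S_l|=c_{l'}/|S_{l'}|$. □

### D. Proof of Theorem 2

A *tie* of $l$ and $l'$ is a step at which both are congested.

*Lemma 4:* There is a set $\Xi$ of measure one such that, for $\xi\in\Xi$ and step-sizes (5), the following holds on every trajectory of every network with analytic utilities. Two links that are not twins have $o(\ln^2N)$ ties among the steps $N\le n<2N$.

*Proof:* We encode a stretch of trajectory by a short record. We then show that a record with many ties is consistent with too few sequences $\xi$.

*Step 1: Uniform classes.* Fix the sets $S_m$, links $l\ne l'$, positive integers $r$ and $k$, and a rational $\eta>0$. Put $Q_i=[1/(ir),ir]^S$. Let $\mathcal C$ be the class of capacities and analytic marginal utilities, satisfying Assumption 1, such that:

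(a) all $c_m\le k$, and on $[1/(3r),3r]$ we have $v_s\ge1/k$ and $|v_s^{(j)}|\le j!\,k^{j+1}$ for all $j\ge0$;

(b) for every $x\in Q_2\cap H_l$, some partial derivative of $G_k(x;\cdot)$ at $0$, of order at most $k$, has modulus at least $1/k$.

By Lemma 3 and compactness, for any $r$, a network in which $l$ and $l'$ are not twins satisfies (a) and (b) for all large $k$.

A *run* is a sequence $x^{(N)},\dots,x^{(2N-1)}$ in $Q_1$ that follows (2), without projection, for some member of $\mathcal C$, with all overloads at most $k/N$. Put $h=1/\ln^2N$. We prove that, almost surely, for all large $N$ no run has $\eta/h$ or more ties. This suffices. There are countably many choices of the fixed data, and by Lemma 1 the late stretches of any trajectory are runs for suitable $r$ and $k$.

Constants below depend only on the fixed data, and $N$ is large. In a run, $1/(2N)<\alpha_n\le1/N$ and $h/2\le\beta_n\le2h$. By (a), $\tau_m$ and $\pi_m$ are defined at the points of $Q_2$ where $|y_m-c_m|$ is small. Their derivatives of each order are bounded there, uniformly over $\mathcal C$.

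*Step 2: A net.* Cover $[1/(3r),3r]$ by a bounded number of intervals of length $1/(2k)$. On each interval, (a) shows that a Taylor polynomial of degree $O(\ln N)$ approximates $v_s$ within $N^{-2}$. Its coefficients are bounded once the interval is rescaled to $[0,1]$.

Round these coefficients and the capacities to multiples of $N^{-2}$, and select one member of $\mathcal C$ for each outcome that occurs. This gives a net of $\exp(O(\ln^2N))$ members. Every member of $\mathcal C$ is within $1/N$ of one of them, both in capacities and in marginal utilities on $[1/(3r),3r]$.

*Step 3: Records.* Take a run, and a net member close to its network. From now on $\phi,\tau_m,\pi_m,H_m,g$ and $G_k$ refer to that net member.

Let $n_1<\dots<n_\nu$ be the congestion steps of the run. At step $n_j$, let $L_j$ be the set of congested links, $J_j$ the feedback vector, and $u_j=\beta_{n_j}$. Choose $m_j\in L_j$ by a fixed rule, with $m_j=l$ whenever $l\in L_j$. Let $p_j$ be $x^{(n_j)}$ rounded to the grid $N^{-1}\mathbb Z^S$.

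After being congested, a link has slack at least $h/4$, and its load rises at bounded speed. Hence $\nu\le C_1/h$ for a constant $C_1$. The slack of $m_j$ after step $n_j$ is $O(h)$, and its load rises at speed at least $1/k$ until step $n_{j+1}$. The steps strictly between $n_j$ and $n_{j+1}$ therefore have duration $O(h)$.

These steps are Euler steps of size $O(1/N)$, so they follow $\phi$ with error $O(1/N)$. They end within $O(1/N)$ of $H_{m_{j+1}}$, which the flow crosses at speed at least $1/k$. Consequently

$$\begin{aligned}\sum_{n_j<n<n_{j+1}}\alpha_n&=\tau_{m_{j+1}}(p_j-u_jJ_j)+O(1/N),\\ p_{j+1}&=\pi_{m_{j+1}}(p_j-u_jJ_j)+O(1/N).\end{aligned} \tag{14}$$

Predict $n_{j+1}$ as the first index after $n_j$ for which the sum in (14) reaches $\tau_{m_{j+1}}(p_j-u_jJ_j)$. Predict $p_{j+1}$ by rounding $\pi_{m_{j+1}}(p_j-u_jJ_j)$ to the grid. By (14), each prediction error takes one of a bounded number of values.

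The *record* of the run lists the net member, $\nu$, $n_1$, $p_1$, the sets $L_j$ and the prediction errors. It does not list the $u_j$. All records lie in a set that is independent of $\xi$ and has size

$$\exp(O(\ln^2N))\cdot N^{O(1)}\cdot\exp(O(1/h))=\exp(O(\ln^2N)). \tag{15}$$

*Step 4: Decoding.* Fix a record with at least $\eta/h$ ties, and let $\xi$ be random. Use the predictions and the listed errors to compute $n_j$, $p_j$ and $u_j=\beta_{n_j}$ successively. Reject if a quantity is undefined, or if the indices fail to increase within $[N,2N)$. If the record belongs to a run for this $\xi$, the procedure recovers the values of that run.

The quantities $n_j$ and $p_j$ are functions of $u_1,\dots,u_{j-1}$, and $\xi_{n_j}$ has not been inspected before. So, given $u_1,\dots,u_{j-1}$ and no rejection so far, $u_j$ has a density at most $2/h$ on $[0,2h]$.

Let $M=\lceil2kC_1/\eta\rceil$. Split $1,\dots,\nu$ into consecutive groups of $M$ indices, discarding any remainder. Call a group *rich* if it contains at least $k+1$ ties. The other groups contain at most $k\nu/M\le\eta/(2h)$ ties in all. So there are at least $\eta/(3Mh)$ rich groups.

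*Step 5: A test for each rich group.* Let $i_0<\dots<i_k$ be the first $k+1$ ties of a rich group, and put $d=i_k-i_0\le M$. In a run, $p_{i_0}$ is within $O(h)$ of $Q_1$ and of every $H_{m_j}$ with $i_0\le j\le i_k$. Reject if this fails, using a constant valid for all runs.

Otherwise put $z=\pi_l(p_{i_0})\in Q_2\cap H_l$. For $w=(w_{i_0},\dots,w_{i_k-1})$, define

$$Y_{i_0}=z,\qquad Y_{j+1}=\pi_{m_{j+1}}(Y_j-w_jJ_j),\qquad F(w)=g(Y_{i_k}).$$

The function $F$ is smooth near the cube $[0,2h]^d$, with derivatives up to order $k+1$ bounded by a constant. It is determined by the record and the $u_j$ with $j<i_0$.

In a run, (14) gives $Y_j=p_j+O(1/N)$ at $w=(u_{i_0},\dots,u_{i_k-1})$. Both $l$ and $l'$ are congested at step $n_{i_k}$, with overloads $O(1/N)$. So every run passes the test

$$|F(u_{i_0},\dots,u_{i_k-1})|\le C_2/N, \tag{16}$$

where $C_2$ is a constant.

To bound the probability of (16), set $w_j=0$ at all indices that are not ties. The maps between consecutive ties then only slide a point along one orbit, so they collapse to a single application of $\pi_l$. At a tie, $J_j$ equals 1 on $S_l\cup S_{l'}$. The flow acts on each coordinate separately, and $\tau_l$ and $g$ involve only the coordinates in $S_l\cup S_{l'}$. This restriction of $F$ is therefore exactly

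$$G_k(z;w_{i_0},w_{i_1},\dots,w_{i_{k-1}}).$$

By (b), some partial derivative of $F$ at $0$, of order $i\le k$, has modulus at least $1/k$. Norms on homogeneous polynomials of degree $i$ are equivalent, so $|\partial_e^iF(0)|\ge2\sigma$ for some unit vector $e$ and a constant $\sigma>0$. For large $N$, it follows that $|\partial_e^iF|\ge\sigma$ on the whole cube.

If $i=0$, then (16) is impossible. For $i\ge1$ we use the following estimate [16]: if $|f^{(i)}|\ge\sigma$ on an interval, then the set where $|f|\le\theta$ has length at most $C(i)(\theta/\sigma)^{1/i}$.

Apply this on the lines parallel to $e$. The part of the cube where $|F|\le C_2/N$ then has volume $O(h^{d-1}N^{-1/k})$. Given the $u_j$ with $j<i_0$, the conditional probability of passing the test is thus at most

$$(2/h)^d\cdot O(h^{d-1}N^{-1/k})\le N^{-1/(2k)}.$$

*Step 6: The union bound.* Condition on the rich groups in order. The probability that the fixed record passes all its tests is at most

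$$\exp\Big(-\frac{\ln N}{2k}\cdot\frac{\eta}{3Mh}\Big)=\exp\Big(-\frac{\eta\ln^3N}{6kM}\Big).$$

The product of this bound with (15) is summable in $N$. By the Borel–Cantelli lemma, almost surely for all large $N$ no record with at least $\eta/h$ ties passes all its tests. Hence no run has that many ties. □

*Proof of Theorem 2:* Consider a congestion step at which no two congested links cross. Their session sets are then pairwise nested or disjoint. The maximal sets are disjoint and have the same union as all the sets, so $J$ is the sum of their indicator vectors. The step is therefore regular.

Thus every irregular step is a tie of two crossing links, which by hypothesis are not twins. A period starting at step $N$ lies in $[N,8N)$. By Lemma 4, it contains $o(\ln^2N)$ irregular steps, and each has $\beta_n\le2/\ln^2N$. Lemma 2 now gives $x^{(n)}\to x^*$. □

### E. Proof of Theorem 3

Run an anonymous scheme on the subnetwork $\{l,l'\}$. Suppose all sessions have received the same bits so far. Sessions with the same marginal utility then have the same rate. Since the links are twins, either both are congested or neither is, so the next bit is again common to all sessions.

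By induction, every session always receives the congestion indicator of $l$. The sessions in $S_l$ therefore have exactly the rates that they would have on the subnetwork $\{l\}$.

It remains to show that the two optima differ on $S_l$. In either subnetwork, a link $m$ with a positive Lagrange multiplier has a session with rate at least $c_m/|S_m|>b$. Its multiplier is thus at most $\max_sv_s(c_m/|S_m|)$, a bound independent of $b$. Since $v_s(0+)=\infty$, no optimal rate equals $b$ when $b$ is small. No optimal rate equals $B$ either.

On $\{l\}$, all optimal marginal utilities are therefore equal. On $\{l,l'\}$, let $p$ and $p'$ be the multipliers. The optimal marginal utilities are $p$ on $S_l\setminus S_{l'}$, $p'$ on $S_{l'}\setminus S_l$, and $p+p'$ on $S_l\cap S_{l'}$. All three sets are nonempty because the links cross, and in particular $p'>0$. The optimal marginal utilities are thus not constant on $S_l$, so the scheme cannot converge to both optima. □
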